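# Arbitrary stability patterns of power control games under symmetric altruism

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how the local stability of a power control equilibrium depends on the players' common degree of altruism. The game has $N$ flows, feasible demands, positive noise and continuous-time Jacobi dynamics. The equilibrium that meets the demands is always stable under selfish play and under full cooperation. For at most three flows, we show that stability is decided by a single threshold. For four flows, arbitrarily little altruism can destroy it. For $N\ge7$, any collection of at most $(N-5)^2/4$ disjoint closed intervals of altruism levels, avoiding selfishness and full cooperation, is exactly the set where exponential stability fails in some network with acyclic interference. The constant $1/4$ is optimal for such networks. No network has more than $N(N-1)$ changes of stability, so the worst-case number is $\Theta(N^2)$. Versions of the construction are given for symmetric path gains and, with more flows, for identical utilities.

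## I. Introduction

Distributed power control is a standard example of a network game in which selfish adaptation works. If the flows' demands can be met at all, the iteration of Foschini and Miljanic [5] finds the powers that meet them. Kesidis, Jin, Azad and Altman [10] asked what changes when each player gives weight $\alpha$ to its own net utility and divides the weight $1-\alpha$ equally among the others. They observed that a Nash equilibrium point (NEP) which meets the demands does not move with $\alpha$, although its stability may change. In their two-player ALOHA example, each of the two such NEPs changes stability once. For two-player power control, they found complementary stability conditions at $\alpha=1$ and $\alpha=0$.

These examples suggest that stability is governed by a threshold in $\alpha$. A designer could then test two degrees of altruism and rely on all those in between. We determine how far this description extends in the power control game, where "stable" will mean locally exponentially stable.

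- It is correct for two or three flows, with a threshold that does not depend on the curvatures of the utilities.
- It fails for four flows.
- For $N\geq 7$ flows, up to $(N-5)^2/4$ intervals of instability can be placed anywhere, with exactly prescribed endpoints, provided they avoid $\alpha=1$ and $\alpha=1/N$. The interference can be arbitrarily weak relative to the noise.

Together with an upper bound, the last result identifies all stability patterns that feasible power control games can have. It also determines the largest number of stability changes to within a factor $2+o(1)$.

Subsequent work on altruistic medium access gave a sufficient stability condition for $N$ identical ALOHA players under a state-dependent form of altruism [1]. In routing games, multiple equilibria were observed over certain ranges of cooperation [2]. Examples of non-convergent best-response dynamics in concave games are given in [7], including one that depends non-monotonically on a player's speed. We know of no earlier characterization of the stable degrees of altruism.

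Counting stability changes along a family of matrices is a classical subject [8]. For example, a line of $n\times n$ matrices changes inertia at most $n^2$ times under mild nonsingularity conditions [9]. Our upper bound is a degree count of this kind. The main contribution is the lower bound, for which the matrices cannot be chosen freely: path gains are nonnegative, the same gains determine both the interference and the altruistic response to it, and all players move at unit speed. The proof borrows the separation of time scales of Fisher and Fuller [3] and a degree argument from the theory of minimal polynomial bases [4].

Section II describes the game and proves the upper bound. Section III treats up to four flows, and Section IV contains the main construction. Section V discusses its optimality and the case of identical utilities. A summary follows, and one estimate is deferred to the Appendix.

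## II. Altruistic power control games

There are $N\ge2$ flows with powers $q_i\ge0$. The noise power is $\nu>0$. The gain from transmitter $j$ to receiver $i$ is $h_{ji}\ge0$, with $h_{ii}>0$. Put

$$I_i(\underline q)=\nu+\sum_{j\ne i}h_{ji}q_j,\qquad \mathsf{SINR}_i=\frac{h_{ii}q_i}{I_i},\qquad \gamma_i=\Gamma(\mathsf{SINR}_i),$$

where $\Gamma$ is continuous on $[0,\infty)$ and smooth with $\Gamma'>0$ on $(0,\infty)$. The network is *acyclic* if the flows can be numbered so that $h_{ji}=0$ for $j>i$. Its gains are *symmetric* if $h_{ij}=h_{ji}$.

As in [10], the net utility of flow $i$ is $V_i=U_i(\gamma_i)-M\gamma_i$, where $M$ is a price and $U_i$ is smooth with $U_i''<0$. Its demand $y_i=\Gamma(s_i)$, $s_i>0$, solves $U_i'(y_i)=M$. Player $i$ maximizes

$$W_i=\alpha V_i+\frac{1-\alpha}{N-1}\sum_{j\ne i}V_j .$$

We take $0<\alpha\le1$, since at $\alpha=0$ a flow that disturbs nobody is indifferent among all its powers. We will often use the parameter

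$$z:=\frac{(N-1)\alpha}{1-\alpha}\in(0,\infty],$$

which is a player's weight on itself relative to its weight on any one other player. Selfish play is $z=\infty$. Full cooperation, $\alpha=1/N$, is $z=1$.

All networks below are *feasible*, meaning that some positive $\hat{\underline q}$ gives $\mathsf{SINR}_i=s_i$ for every $i$. This point maximizes every $V_i$, so it is an NEP for all $\alpha$. With $Q_i$ the best response of player $i$, the Jacobi dynamics are

$$\dot q_i=Q_i(\underline q_{-i})-q_i. \tag{1}$$

We call $\hat{\underline q}$ *stable* if all eigenvalues of the linearization of (1) have negative real part. The remaining values of $\alpha$ form the *instability set*. Its boundary points in $(0,1]$ are the *switch points*.

### A. Linearization at the NEP

Define the interference shares and curvatures

$$B_{ij}=\frac{h_{ji}\hat q_j}{I_i(\hat{\underline q})}\ \ (j\neq i),\qquad B_{ii}=0,\qquad c_i=-U_i''(y_i)\,\bigl(s_i\Gamma'(s_i)\bigr)^2>0 .$$

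Since $\nu>0$, the row sums of $B$ are less than $1$, and so is its spectral radius $\rho(B)$. With $C=\operatorname{diag}(c_i)$, let

$$L=(zI-B^{\mathrm T})\,C\,(I-B),\qquad D=\operatorname{diag}\Bigl(zc_j+\sum_i c_iB_{ij}^2\Bigr). \tag{2}$$

Note that $D$ is the diagonal of $L$.

*Claim 1:* (a) Near $\hat{\underline q}$, the best responses are unique and smooth. In the coordinates $x_i=\log q_i$, the linearization of (1) is $-D^{-1}L$, with limiting value $-(I-B)$ at $\alpha=1$.

(b) The NEP $\hat{\underline q}$ is stable at $\alpha=1$ and at $\alpha=1/N$.

(c) For $\alpha\ge1/N$, it is the only NEP with all powers positive.

*Proof:* (a) At $\hat{\underline q}$, we have $\partial\log\mathsf{SINR}_j/\partial x_i=(I-B)_{ji}$. The first two derivatives of $V_j$ with respect to $\log\mathsf{SINR}_j$ are $0$ and $-c_j$. Hence the matrix $[\partial^2W_i/\partial x_i\partial x_k]$ equals $-\frac{1-\alpha}{N-1}L$, or $-C(I-B)$ when $\alpha=1$. In particular, $W_i$ is strictly concave in $x_i$ near $\hat{\underline q}$.

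As $\underline q_{-i}\to\hat{\underline q}_{-i}$, the payoff from playing $\hat q_i$ tends to the global maximum of $W_i$. Every power outside a fixed neighborhood of $\hat q_i$ loses a fixed amount in the term $\alpha V_i$. So the best response lies in that neighborhood, and the implicit function theorem gives (a).

(b) At $\alpha=1$, use $\rho(B)<1$. At $z=1$, the matrix $L$ is symmetric positive definite.

(c) Let $\underline q$ be a positive NEP, $B(\underline q)$ its matrix of shares, and $w_j$ the derivative of $V_j$ with respect to $\log\mathsf{SINR}_j$ there. The first-order conditions read $(zI-B(\underline q)^{\mathrm T})\underline w=0$, or $\underline w=0$ if $\alpha=1$. Since $z\ge1>\rho(B(\underline q))$, we get $\underline w=0$, so all demands are met. The ratios $r_i=q_i/\hat q_i$ then solve $r_i-\sum_jB_{ij}r_j=\nu/I_i(\hat{\underline q})$, whose only solution is $r_i\equiv1$. □

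The selfish case of (b) is the result of [5]. It implies that, with positive noise, the stabilizing role for altruism in power control suggested in [10] cannot arise at feasible demands.

### B. Networks with given shares and curvatures

Only the ratios of the $c_i$ affect $D^{-1}L$. Up to this normalization, every pair $(B,C)$ with $c_i>0$, $B\ge0$, $B_{ii}=0$ and row sums below $1$ comes from a network. To see this, fix any utility $U$ with demand $\Gamma(s)$, normalize $\max_ic_i=1$, and set

$$I_i=\frac{\nu}{1-\sum_jB_{ij}},\quad \hat q_i=\frac1{I_i},\quad h_{ii}=sI_i^2,\quad h_{ji}=B_{ij}I_iI_j,\quad U_i(\gamma)=c_iU(\gamma)+(1-c_i)M\gamma. \tag{3}$$

All flows then have the same demand. The gains are symmetric if $B$ is.

For a positive diagonal matrix $T$, the substitution

$$(B,C)\mapsto(T^{-1}BT,\;T^2C) \tag{4}$$

replaces $L,D$ by $TLT,TDT$. It therefore preserves the eigenvalues at every $z$. If $B$ is strictly lower triangular, the choice $T=\operatorname{diag}(\tau^{-i})$ multiplies $B_{ij}$ by $\tau^{i-j}$. Taking $\tau$ small, we see that *every* nonnegative strictly lower triangular $B$ represents a feasible acyclic network, with interference as weak as we wish.

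### C. An upper bound on the number of switch points

For finite $z$, the eigenvalues are the roots of

$$\chi(\lambda)=\det(\lambda D+L)=\sum_{k=0}^Na_k\lambda^{N-k},\qquad a_0>0 .$$

Let $\Delta_k=\det[a_{2j-i}]_{1\le i,j\le k}$, where $a_r=0$ for $r\notin\{0,\dots,N\}$. We use two classical facts [6, Ch. XV].

- *Routh–Hurwitz criterion.* All roots have negative real part if and only if $\Delta_1,\dots,\Delta_{N-1}$ and $a_N$ are positive.
- *Orlando's formula.* In terms of the roots, $\Delta_{N-1}=\pm a_0^{N-1}\prod_{i<j}(\lambda_i+\lambda_j)$. So a root on the imaginary axis forces $a_N\Delta_{N-1}=0$.

*Claim 2:* The instability set is closed in $(0,1]$ and has at most $N(N-1)$ switch points.

*Proof:* The linearization is continuous in $\alpha$. So the set is closed, and at a switch point some root lies on the imaginary axis.

Each $a_k$ is a polynomial in $z$ of degree at most $N$. Since $D^{-1}L$ has unit diagonal, $a_1=Na_0$. Thus $a_0$ divides the first column of $\Delta_{N-1}$, and $a_N\Delta_{N-1}/a_0$ is a polynomial of degree at most $N+N(N-2)$. It vanishes at every switch point. By Claim 1(b), it does not vanish at $z=1$. □

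## III. Games with few flows

### A. Two or three flows

*Claim 3:* For $N\le3$, the NEP is stable if and only if $z>\rho(B)$.

*Proof:* Let $K=D^{-1}L$ and $\rho(B)<z<\infty$. Then $\det K>0$ and $\operatorname{tr}K=N$. Expanding both inverses in nonnegative power series gives, entrywise,

$$K^{-1}=(I-B)^{-1}C^{-1}(zI-B^{\mathrm T})^{-1}D\;\ge\;z^{-1}C^{-1}D\;\ge\;I .$$

By the Perron–Frobenius theorem, $K$ has an eigenvalue in $(0,1]$. The one or two remaining eigenvalues have positive sum and positive product. So they have positive real parts.

Now let $0<z\le\rho(B)$. For $N\le3$, we have $z^{-N}\det(zI-B)=1-az^{-2}-bz^{-3}$ with $a,b\ge0$. This function is increasing and vanishes at $\rho(B)$. Hence $\det K\le0$, and the NEP is not stable. □

### B. Numerical example with four flows

*Claim 4:* For every $\alpha\in[202/205,\,1)$, there is a feasible acyclic network of four flows whose linearization at $\alpha$ has an eigenvalue with positive real part.

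*Proof:* Let $\beta^2=3\alpha/(1-\alpha)\ge202$. Take $C=I$ and $B_{21}=B_{32}=B_{43}=B_{41}=\beta$, with all other entries zero. This represents a network by Section II-B. At $z=\beta^2$,

$$\frac Lz=\begin{pmatrix}3&-1/\beta&1&-1/\beta\\-\beta&2&-1/\beta&0\\1&-\beta&2&-1/\beta\\-\beta&0&-\beta&1\end{pmatrix},$$

and

$$z^{-4}\chi(\lambda)=12\lambda^4+48\lambda^3+55\lambda^2+(18+\beta^2+\beta^{-2})\lambda+1 .$$

For this quartic, $\Delta_2=12(202-\beta^2-\beta^{-2})<0$. If all its roots lay in the closed left half-plane, the Routh–Hurwitz criterion and continuity would give $\Delta_2\ge0$. □

For example, the network with $\beta^2=202$ behaves as follows.

| $\alpha$ | $1/4$ | $202/205$ | $1$ |
|---|---|---|---|
| NEP | stable | unstable | stable |

The instability can be fast. As $\beta\to\infty$, two roots of the quartic are asymptotic to $(\beta^2/12)^{1/3}e^{\pm i\pi/3}$.

## IV. Games with a prescribed instability set

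The following is our main result.

*Claim 5:* Let $N\ge7$ and $\delta>0$. Let $G\subset(0,1)\setminus\{1/N\}$ be a union of at most $(N-5)^2/4$ disjoint intervals, each of the form $[a,b]$ with $a\le b$, or $(0,b]$.

(a) Some feasible acyclic network of $N$ flows has instability set exactly $G$.

(b) For every $\alpha_0\in(0,1)$, some feasible network of $N$ flows with positive symmetric gains has an instability set that agrees with $G$ on $[\alpha_0,1]$.

In both cases the demands are equal, and the equilibrium interference at each receiver is at most $\delta\nu$. At interior points of $G$ (in case (b), those in $[\alpha_0,1]$), some eigenvalue has positive real part.

By Claims 2 and 5, the largest possible number of switch points lies between

$$2\left\lfloor\frac{(N-5)^2}{4}\right\rfloor\qquad\text{and}\qquad N(N-1).$$

For the proof, we first build a *core* of $n=N-1$ flows whose leading principal minors encode $G$. We then add one flow that all the others disturb. Their concern for this flow slows them by widely different factors, and stability is then decided by the signs of those minors.

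From now on, we view $G$ as a bounded set of values of $z$, with $1\notin G$. Assign the factor $(z-a)(z-b)$ to an interval $[a,b]$, and the factor $z-b$ to $(0,b]$. Distribute the intervals among the indices $2\le j\le n-2$, giving at most $\lfloor(j-2)/2\rfloor$ to index $j$. This is possible because

$$\sum_{d=0}^{N-5}\lfloor d/2\rfloor=\lfloor(N-5)^2/4\rfloor .$$

Let $Z_j$ be the product of the factors given to $j$. Put $Z_1=Z_{n-1}=1$ and $Z=\prod_jZ_j$. The $Z_j$ are monic and pairwise coprime, their roots are positive, and $Z_j(1)>0$. For $z>0$,

$$z\notin G\iff Z_j(z)>0\ \text{ for all } j. \tag{5}$$

To keep the endpoints exact, we use the following notion. Let $H(z;p)$ be a polynomial in $z$ and a parameter vector $p$. We say that $H$ *fits $Z$ at $p_0$ on an interval $J$* if

- $H(\cdot\,;p_0)$ is $Z$ times a polynomial that is positive on $J$, and
- the map $p\mapsto H(\cdot\,;p)\bmod Z$, with values in $\mathbb R[z]/(Z)$, has surjective derivative at $p_0$.

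On a compact interval, *fitting persists*. That is, if $H(z;p,\varepsilon)$ is a polynomial that fits $Z$ at $p_0$ when $\varepsilon=0$, then for small $\varepsilon$ it fits $Z$ at some $p_\varepsilon$, with $p_\varepsilon\to p_0$. Indeed, the implicit function theorem gives $p_\varepsilon$ at which the remainder vanishes, and both the quotient and the derivative vary continuously.

### A. Choice of the interference shares

A *core matrix* is a strictly lower triangular $n\times n$ matrix whose entries below the diagonal are all positive. These entries will be our parameters. Write $[j]=\{1,\dots,j\}$. For a set $R$ of $j$ rows, let $m_R(z)$ be the minor of $B-zI$ on rows $R$ and columns $[j]$. Define

$$g_j:=m_{\{3,\dots,j+2\}},\qquad 1\le j\le n-2 .$$

For $j\ge2$, the variable $z$ occurs only in rows $3,\dots,j$ of this minor. So $g_j$ lies in the space $\mathcal P_{j-2}$ of real polynomials of degree at most $j-2$.

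*Claim 6:* Let $P_j\in\mathcal P_{j-2}$, $2\le j\le n-2$, be nonzero and pairwise coprime. There is a core matrix $B^*$ for which each $g_j$ is a nonzero constant multiple of $P_j$. Moreover, the map $B\mapsto(g_2,\dots,g_{n-2})\in\prod_j\mathcal P_{j-2}$ has surjective derivative at $B^*$.

*Proof:* Put $B_{21}=B_{31}=1$, so that $g_1=1$. At step $j=2,\dots,n-2$, we choose $B_{j+1,j}$ and then the first $j$ entries of row $j+2$.

Let $X(z)$ be the submatrix of $B-zI$ on rows $3,\dots,j+1$ and columns $[j]$. Its last row is a constant vector $\underline b$, whose last entry is $t=B_{j+1,j}$. We first choose $t>0$ so that $X(z)$ has rank $j-1$ for every complex $z$.

Deleting column $j$ leaves the minor $g_{j-1}$. For $j\le3$ this is a nonzero constant, and any $t$ will do. For $j\ge4$, deleting column $j-1$ leaves a minor equal to $t\,g_{j-2}$ plus a polynomial independent of $t$. Since $g_{j-2}$ is nonzero at the roots of $g_{j-1}$, only finitely many $t$ must be excluded.

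Now consider the linear map

$$\Lambda_j:\mathbb R^j\to\mathcal P_{j-2},\qquad \Lambda_j(\underline v)=\det\begin{pmatrix}X(z)\\ \underline v\end{pmatrix}.$$

We show that its kernel is $\mathbb R\underline b$. If $\Lambda_j(\underline v)=0$, then

$$\underline v=\sum_{r=3}^jw_r(z)\,(\underline B_r-z\underline e_r)+w_{j+1}(z)\,\underline b \tag{6}$$

for unique rational functions $w_r$. Here $\underline B_r$ is row $r$ of $B$ restricted to $[j]$, and $\underline e_r$ is a unit vector. At every complex $z$, some maximal minor of $X$ is nonzero. By Cramer's rule the $w_r$ have no poles, so they are polynomials.

Let $d$ be the largest degree among $zw_3,\dots,zw_j,w_{j+1}$. If $d\ge1$, the coefficient of $z^d$ in (6) is a nontrivial linear relation among $\underline e_3,\dots,\underline e_j,\underline b$. This is impossible because $b_1>0$. Hence $w_3=\dots=w_j=0$ and $w_{j+1}$ is constant, as required.

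It follows that $\Lambda_j$ has rank $j-1=\dim\mathcal P_{j-2}$, so it is onto. Choose $\underline v$ with $\Lambda_j(\underline v)=P_j$. Let the first $j$ entries of row $j+2$ be $\underline b+\mu\underline v$, with $\mu>0$ small enough that they are positive. Then $g_j=\mu P_j$. After the last step, put $B_{n,n-1}=1$.

Finally, the derivative of $g_j$ with respect to the first $j$ entries of row $j+2$ is $\Lambda_j$, and no earlier $g_i$ depends on these entries. The derivative with respect to all these entries is thus block triangular with surjective diagonal blocks. □

### B. Choice of the curvatures

Let $L^\circ$ be the matrix $L$ of the core, and let $f_j(z)$ be its leading principal minor of order $j$. Note that $f_n=z^n\det C$.

*Claim 7:* There are positive rational $c_1,\dots,c_n$ and a core matrix $B$ such that

(a) for $1\le j\le n-1$, $f_j$ is $Z_j$ times a polynomial that is positive on $[0,\infty)$;

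(b) $f_1\cdots f_{n-1}$ fits $Z$ at $B$ on $[0,\infty)$.

*Proof:* By the Cauchy–Binet formula,

$$f_j(z)=\sum_{|R|=j}c_R\,m_R(z)\,m_R(1),\qquad c_R:=\prod_{i\in R}c_i. \tag{7}$$

Call $R$ *near* if $|R\cap[j]|\ge j-1$, and *far* otherwise. The far terms have degree at most $j-2$.

The near terms are nonnegative for $z\ge0$. For $R=[j]$, the term is $c_Rz^j$. For $R=([j]\setminus\{i\})\cup\{r\}$ with $r>j$, expansion along row $r$ gives

$$m_R(z)=\pm\sum_{k\le j}B_{rk}\,\operatorname{adj}(zI-B_{[j]})_{ki},\qquad \operatorname{adj}(zI-B_{[j]})=\sum_{l=0}^{j-1}z^{j-1-l}B_{[j]}^{\,l},$$

where $B_{[j]}$ is the leading block of $B$. So the coefficients of $m_R$ all have one sign. For $R=\{2,\dots,j+1\}$ the term is strictly positive, because $m_R(0)=\prod_{i\le j}B_{i+1,i}$. When $j=1$ or $j=n-1$ there are no far terms, so (a) holds for any choice of $B$ and $C$.

For $2\le j\le n-2$, multiply $Z_j$ by linear factors with negative roots to obtain a monic $P_j$ of degree exactly $j-2$. Use distinct roots throughout, and take $B^*$ from Claim 6. Put

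$$c_i=\eta^i\quad(3\le i\le n),\qquad c_1=c_2=\eta^{n+1}.$$

The set $R_j=\{3,\dots,j+2\}$ uniquely minimizes the exponent of $\eta$ in (7). So $F_j:=f_j/c_{R_j}$ is a polynomial in $(z,B,\eta)$, equal to $g_j(z)g_j(1)$ at $\eta=0$. At $(B^*,0)$ it is a positive multiple of $P_j$, since $P_j(1)>0$.

At that point $Z_j$ divides $g_j$, so the derivative of $F_j\bmod Z_j$ in $B$ is $g_j(1)\,\mathrm dg_j\bmod Z_j$. By Claim 6, the map $B\mapsto(F_j\bmod Z_j)_j$ has surjective derivative. For small $\eta$, the implicit function theorem gives core matrices $B_\eta\to B^*$ at which every $Z_j$ divides $F_j$ and this derivative remains surjective.

Fix $z_0>1$ beyond all roots of $Z$. On $[0,z_0]$, the quotient $F_j/Z_j$ converges uniformly to a positive polynomial. On $[z_0,\infty)$, discard the near terms of $F_j$. What remains has degree at most $j-2$, and its coefficients converge to those of a positive multiple of $P_j$. As $P_j(z)/z^{j-2}$ is bounded below by a positive constant there, $F_j>0$ on $[z_0,\infty)$ for small $\eta$. Fixing a small rational $\eta>0$ proves (a).

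Modulo $Z_j$, the derivative of $f_1\cdots f_{n-1}$ is $\bigl(\prod_{i\ne j}f_i\bigr)\mathrm df_j$. By (a), the first factor is invertible modulo $Z_j$. The Chinese remainder theorem now gives (b). □

### C. Separation of time scales by one more flow

Add a flow numbered $0$, with

$$c_0=1,\qquad B_{0j}=\ell_j:=\varepsilon^{-j},\qquad B_{j0}=0\qquad(1\le j\le n).$$

The enlarged matrix is strictly lower triangular in the order $1,\dots,n,0$. For use in Section V-B, we allow a slightly more general diagonal than (2):

$$D_{00}=zc_0,\qquad D_{jj}=zc_j+\kappa_j\sum_{i=0}^nc_iB_{ij}^2=:D^\circ_{jj}+\kappa_j\ell_j^2, \tag{8}$$

where the $\kappa_j>0$ are fixed. The game itself has $\kappa_j=1$.

*Claim 8:* Suppose the core satisfies (a) and (b) of Claim 7. For small $\varepsilon>0$, there is a core matrix $B_\varepsilon$, tending to $B$ as $\varepsilon\to0$, with the following properties. For $z>0$, all roots of $\chi=\det(\lambda D+L)$ have negative real part exactly when $z\notin G$. Some root has positive real part when $z$ is interior to $G$. Finally, $\Delta_{N-1}$ fits $Z$ at $B_\varepsilon$ on $(0,\infty)$.

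*Proof:* Listing flow $0$ first,

$$\lambda D+L=\begin{pmatrix}z(1+\lambda)&-z\underline\ell^{\mathrm T}\\ -\underline\ell&\ L^\circ+\lambda D^\circ+\lambda\operatorname{diag}(\kappa_j\ell_j^2)+\underline\ell\,\underline\ell^{\mathrm T}\end{pmatrix}. \tag{9}$$

The Appendix gives a $z_1$, beyond the roots of $Z$, such that (9) is nonsingular for $z\ge z_1$ and $\operatorname{Re}\lambda\ge0$. This holds uniformly for small $\varepsilon$ and for core matrices near $B$. It remains to treat $0<z\le z_1$.

Divide row $0$ by $z$, and divide row and column $j$ by $\ell_j$ for $j\geq1$. Add row $0$ to all other rows, and then column $0$ to all other columns. This gives

$$\frac{\chi(\lambda)}{z\prod_j\ell_j^2}=\det\left(\lambda\Sigma+E\begin{pmatrix}1&0\\0&L^\circ\end{pmatrix}E\right)=:\sum_{k=0}^N\tilde a_k\lambda^{N-k},$$

where $E=\operatorname{diag}(1,\varepsilon,\dots,\varepsilon^n)$ and

$$\Sigma=\underline 1\,\underline 1^{\mathrm T}+\operatorname{diag}\bigl(0,\ \kappa_1+\varepsilon^2D^\circ_{11},\ \dots,\ \kappa_n+\varepsilon^{2n}D^\circ_{nn}\bigr).$$

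Expand the determinant of this sum in complementary minors. A minor of order $k$ of the second summand carries the power of $\varepsilon$ given by the sum of its row and column indices. The smallest such power is $k(k-1)$, attained only on the rows and columns $\{0,\dots,k-1\}$. Hence

$$\tilde a_k=\varepsilon^{k(k-1)}\bigl(\sigma_kf_{k-1}(z)+O(\varepsilon)\bigr),\qquad f_{-1}=f_0=1 .$$

Here $O(\varepsilon)$ is $\varepsilon$ times a polynomial in $(z,B,\varepsilon)$. The constant $\sigma_k$ is a principal minor of the positive definite matrix $\Sigma|_{\varepsilon=0}$, so $\sigma_k>0$. Also, $\tilde a_0$ and $\tilde a_N=\varepsilon^{N(N-1)}f_n$ are positive for all $z>0$.

In the $k$th Hurwitz determinant of the $\tilde a_r$, a permutation $\pi$ contributes either zero or a term whose order in $\varepsilon$ is at least

$$\sum_{j\le k}\bigl(2j-\pi(j)\bigr)\bigl(2j-\pi(j)-1\bigr)=\sum_{j\le k}(5j^2-j)-4\sum_{j\le k}j\,\pi(j).$$

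The identity is the unique minimizer. So for $z,\varepsilon>0$ and $k\le n$, the determinant $\Delta_k$ equals $z^k$ times a positive constant depending on $\varepsilon$, times a polynomial $H_k(z;B,\varepsilon)$ with

$$H_k(z;B,0)=f_1\cdots f_{k-1}. \tag{10}$$

By Claim 7(b) and persistence, $H_n$ fits $Z$ on $[0,z_1]$ at some $B_\varepsilon\to B$. For this core, the zeros of $\Delta_{N-1}$ in $(0,z_1]$ are exactly the roots of $Z$. These belong to $G$, and the Routh–Hurwitz criterion fails at each of them.

Removing these roots divides $(0,z_1]$ into finitely many intervals, each inside or outside $G$. On each interval, Orlando's formula excludes roots of $\chi$ on the imaginary axis. So the number of roots in the right half-plane is constant on it.

Fix one test point in each interval, independently of $\varepsilon$. For small $\varepsilon$, the sign of $H_k$ there is that of (10). The criterion therefore holds exactly when $f_1,\dots,f_{n-1}$ are all positive at the test point. By Claim 7(a) and (5), this means that the interval lies outside $G$.

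For $z\ge z_1$, both $\Delta_{N-1}$ and $Z$ are positive. Since $z^n$ is invertible modulo $Z$, it follows that $\Delta_{N-1}$ fits $Z$ on $(0,\infty)$. □

### D. Proof of Claim 5

(a) Apply Claim 8 with $\kappa_j=1$, and realize the result as in Section II-B, with $\tau$ small enough to meet the interference bound. The value $\alpha=1$ is stable by Claim 1(b).

(b) Take the pair $(B,C)$ from Claim 8 with $\kappa_j=1$, and renumber flow $0$ as $N$. All entries of $B$ below the diagonal are positive. Define $B(\tau)$ by keeping these entries and putting

$$B(\tau)_{ji}=\tau^{2(i-j)}B_{ij}\qquad(i>j).$$

Choose a compact interval $J\subset(0,\infty)$ whose interior contains $1$, the roots of $Z$, and the value of $z$ at $\alpha_0$. The determinant $\Delta_{N-1}$ is a polynomial in $z$, $\tau$ and the core entries. By persistence, for small $\tau$ it fits $Z$ on $J$ after a small adjustment of the core.

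At $\tau=0$, fixed test points in the components of $J\setminus\{Z=0\}$ have no eigenvalues on the imaginary axis. Their numbers of right half-plane eigenvalues are therefore unchanged for small $\tau$. As in Claim 8, the instability set agrees with $G$ on $J$. The values of $z$ from $\max J$ to $\infty$ form a compact interval of stable values of $\alpha$, and these remain stable by continuity.

Finally, (4) with $T=\operatorname{diag}(\tau^{-i})$ turns $B(\tau)$ into the symmetric matrix whose $(i,j)$ and $(j,i)$ entries are $\tau^{i-j}B_{ij}$ for $i>j$. These entries are positive and tend to zero with $\tau$. So (3) gives the required network. □

Part (b) cannot be extended to all of $(0,1]$ for every $G$. Positive gains give $\rho(B)>0$, and $L$ is singular at $z=\rho(B)<1$.

## V. Discussion: Optimality and variations

### A. The number of intervals that can be prescribed

*Claim 9:* A feasible $N$-flow network that is acyclic, or has symmetric gains, has at most $(N^2+N-2)/2$ switch points that are algebraically independent over $\mathbb Q$. Hence the leading term $N^2/4$ is optimal in both parts of Claim 5.

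*Proof:* By (4), we may replace $(B,C)$ by $(\tilde B,I)$, where $\tilde B=C^{1/2}BC^{-1/2}$. By the proof of Claim 2, every switch point is algebraic over the field generated by the entries of $\tilde B$.

In the acyclic case, at most $N(N-1)/2$ entries are nonzero. For symmetric gains, $\tilde B_{ij}=S_{ij}d_i/d_j$ for $i\neq j$, where

$$S_{ij}=S_{ji}=h_{ij}\sqrt{\frac{\hat q_i\hat q_j}{I_iI_j}},\qquad d_i=\sqrt{\frac{c_i}{\hat q_iI_i}} .$$

In either case, the field has transcendence degree at most $N(N-1)/2+N-1$. So more than $(N^2+N-2)/4$ intervals with algebraically independent endpoints cannot be realized. □

### B. Identical utilities

The curvatures in Section IV differ widely. They can be replaced by different numbers of identical users. Since this changes the number of flows, we state the result in terms of $z$.

*Claim 10:* Fix any $\Gamma$ and any utility $U$ as in Section II. For $S\subset(0,\infty]$, the following are equivalent.

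(i) $S$ is the set of stable values of $z$ for some feasible network.

(ii) $S$ is a finite union of relatively open intervals and contains $1$ and $\infty$.

(iii) $S$ is the set of stable values of $z$ for some feasible acyclic network in which every flow has utility $U$.

*Proof:* Clearly (iii) implies (i), and (i) implies (ii) by Claims 1 and 2.

Assume (ii), and build a core as in Claim 7 for the complement $G$ of $S$, with $n$ large enough. Apply (4) with rational $T$ and multiply $C$ by an integer, so that the row sums are below $1$ and the $c_j$ are integers. This multiplies each $f_j$ by a positive constant and rescales the parameters, so (a) and (b) of Claim 7 are preserved.

Apply Claim 8 with $\kappa_j=1/c_j$. Then replace $c_0$ by $\omega^2$ and each $B_{0j}$ by $\ell_j/\omega$, for a large integer $\omega$. This multiplies $\chi$ by $\omega^2$. For small $\varepsilon$ and large $\omega$, all row sums are below $1$.

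Now replace flow $i$ by a class of $c_i$ flows, each of curvature $1$. Give each member of class $i$ the interference share $B_{ij}/c_j$ from each member of class $j$. The row sums are unchanged, so (3) realizes this network with the common utility $U$.

For a member of class $j$, the diagonal entry in (2) is $z+c_j^{-2}\sum_ic_iB_{ij}^2=D_{jj}/c_j$, with $D$ as in (8). On vectors that are constant on classes, the new matrix $L$ acts as $C^{-1}L$. The linearization on this invariant subspace is therefore $-D^{-1}L$, which is described by Claim 8.

A vector supported on one class with sum zero is annihilated by the new share matrix and by its transpose. It is thus an eigenvector with eigenvalue $-zc_j/D_{jj}<0$. Such vectors span a complement of the first subspace, so the stable set is $S$. □

### C. A sufficient condition for stability

Some imbalance among the flows is needed for instability at $\alpha\ge1/N$. Indeed,

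$$L=(z-1)\,C(I-B)+(I-B)^{\mathrm T}C(I-B).$$

Suppose that $C(I-B)$ has positive definite symmetric part, a condition of the type introduced by Rosen [11]. Then so does $L$ for all $z\ge1$, and $\underline x^{\mathrm T}D\underline x$ is a strict Lyapunov function for the linearization. This applies, for example, when the curvatures are equal and the column sums of $B$ are also below $1$, since then $\|B\|_2<1$.

## VI. Summary

We characterized the degrees of symmetric altruism at which a feasible power control equilibrium can be locally exponentially stable. A single threshold describes them for up to three flows, but not for four. With the number of flows unrestricted, any finite union of open intervals of the weight ratio $z$ that contains selfishness and full cooperation occurs, even for identical utilities. With $N\ge7$ flows, the largest number of switch points lies between $2\lfloor(N-5)^2/4\rfloor$ and $N(N-1)$.

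The general construction uses widely separated scales, so its unstable modes may grow slowly. We have not determined the limiting behavior of the nonlinear dynamics inside the unstable intervals, nor closed the factor of two between the two bounds.

## Appendix: Stability for large $z$

We show that (9) is nonsingular for $\operatorname{Re}\lambda\ge0$ whenever $\varepsilon$ and $1/z$ are small enough. The implied constants depend only on the $c_j$, the $\kappa_j$ and a bound on the core matrix.

The Schur complement of the entry $z(1+\lambda)$ is

$$Y=L^\circ+\lambda D^\circ+\lambda\operatorname{diag}(\underline\ell)\left(\operatorname{diag}(\underline\kappa)+\frac{\underline1\,\underline1^{\mathrm T}}{1+\lambda}\right)\operatorname{diag}(\underline\ell).$$

Eliminating the last index $j$ from a matrix $\operatorname{diag}(\underline\kappa)+t\underline1\,\underline1^{\mathrm T}$ leaves a matrix of the same form, with $1/t$ increased by $1/\kappa_j$. So, with $r_j=1+\sum_{i>j}1/\kappa_i$, the matrix in parentheses equals $A\Omega A^{\mathrm T}$. Here $\Omega$ is diagonal, $A$ is unit upper triangular, and

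$$\Omega_{jj}=\kappa_j+\frac1{\lambda+r_j},\qquad A_{ij}=\frac1{1+\kappa_j(\lambda+r_j)}\quad(i<j).$$

Since $|A_{ij}|\le1$ and $\ell_i/\ell_j=\varepsilon^{j-i}$, the matrix $\tilde A=\operatorname{diag}(\underline\ell)\,A\operatorname{diag}(\underline\ell)^{-1}$ equals $I+O(\varepsilon)$. Also,

$$L^\circ+\lambda D^\circ=zC\bigl((1+\lambda)I-B\bigr)+O(|1+\lambda|),$$

with $B$ and $C$ those of the core. Therefore

$$\frac{\tilde A^{-1}Y\tilde A^{-\mathrm T}}{z(1+\lambda)}=\operatorname{diag}\left(\frac{c_j(1+\lambda)+\lambda\Omega_{jj}\ell_j^2/z}{1+\lambda}\right)-\frac{CB}{1+\lambda}+O\!\left(\varepsilon+\frac1z\right). \tag{11}$$

The number

$$\lambda\Omega_{jj}=\kappa_j\lambda+\frac{|\lambda|^2+r_j\lambda}{|\lambda+r_j|^2}$$

lies in the same closed quadrant as $1+\lambda$. So the $j$th entry of the diagonal matrix in (11) has modulus at least $c_j$. The second term is strictly lower triangular and bounded. The first two terms together thus have a uniformly bounded inverse, and $Y$ is nonsingular when $\varepsilon+1/z$ is small.
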